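# Population structure can make punishment cheaper than reward: optimal institutional incentives on large networks under weak selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution can promote cooperation by rewarding cooperators or by fining defectors. In the known optimal-control solutions with population-wide incentives the two instruments are mirror images, so the initial and target levels of cooperation decide which is cheaper. We show that this symmetry can break once the institution chooses where to act. We study stochastic Fermi imitation in the public goods game with a quadratic cost, and we optimize over all adaptive, group-specific incentives. Our results hold in the limit of large populations and weak selection, on networks satisfying transience and self-averaging conditions. For reward we obtain the exact minimal cost, and concentrating effort in some regions never lowers it. For converting almost complete defection into almost complete cooperation, punishment never costs more than reward. The two costs are equal on bounded-degree expanders. On lattices of dimension at least three that are large on the scale of selection, travelling fronts make punishment strictly cheaper. On spread-out lattices of this kind with degree $k$, reward has cost of order $\ln k$ while punishment has bounded cost. Under our assumptions no larger order of separation is possible.

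*Keywords:* Evolution of cooperation; Institutional incentives; Stochastic optimal control; Voter model; Public goods game

## 1. Introduction

Rewards and fines can both sustain contributions to a public good, and both are expensive to provide. Which instrument achieves a given goal more cheaply is therefore a basic question in the theory of institutional incentives [1–4].

Wang, Chen and Szolnoki [1] posed it as an optimal control problem for the replicator equation. Their optimal rewarding and punishing protocols generate the same logistic trajectory, and punishment is cheaper in almost all of their numerical comparisons. However, their two solutions turn into each other when time is reversed and the strategies are exchanged. The advantage of punishment thus comes from the endpoints: it holds when the initial fraction of cooperators $x_0$ exceeds the final fraction of defectors $\delta$.

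The same rule was derived for population-wide incentives on regular networks by pair approximation [5], and combined incentives were treated in [6]. The authors of [5] named the full spatial structure and the use of local information as open directions. Local interventions have been compared by simulation [7]. Candidate node-wise controls have been derived for a deterministic network model, with its diffusion term omitted from the optimization [8]. These works do not determine the least cost over all spatial strategies for the stochastic process.

Two other lines of research bear on the problem. Without control, weakly selected games are perturbations of the voter model. They converge to reaction-diffusion equations on lattices [9,10] and to replicator equations on rapidly mixing graphs [11]. We adapt this local-equilibrium method to arbitrary adaptive controls. In law and economics, it is known that a threat can be reused when people comply [12], and that concentrated enforcement can outperform dispersed enforcement [13]. Our results give this intuition a quantitative form in evolutionary dynamics.

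In this work we show that both problems are governed by a *price*: the cost of a marginal increase in cooperation at a given local cooperation level. The price of reward is nondecreasing in that level, and the price of punishment is nonincreasing. Imitation moves cooperation from regions where it is common to regions where it is rare. This flow is wasteful under reward and profitable under punishment. For weak selection, and under hypotheses (H1) and (H2) below, we use this to solve the reward problem. We then give spectral conditions for punishment to gain or not gain from spatial structure, and we find the largest possible order of its advantage.

## 2. Model and methods

### 2.1. Public goods game with local incentives

Fix a group size $n\ge2$, a contribution $c>0$ and a synergy factor $1<r<n$, and put $\theta_0=(n-r)c/n$. A population is a set $V$ of $N$ individuals together with a probability distribution $\mu$ on its $n$-element subsets, called groups. Define
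$$\pi_i=\frac1n\sum_{g\ni i}\mu_g,\qquad W_{ij}=\frac1{n(n-1)\pi_i}\sum_{g\supset\{i,j\}}\mu_g\quad(j\ne i),\qquad W_{ii}=0,$$
where we assume $\pi_i>0$. The stochastic matrix $W$ is reversible with respect to $\pi$. The degree of $i$ is the number of $j$ with $W_{ij}>0$. For a function $\psi$ of individuals and a function $z$ of groups, write
$$\langle\psi\rangle=\sum_i\pi_i\psi_i,\qquad\|\psi\|^2=\langle\psi^2\rangle,\qquad[z]_i=\frac1{n\pi_i}\sum_{g\ni i}\mu_gz_g .$$
The spectral gap $\mathfrak g$ is the least eigenvalue of $I-W$ on functions of mean zero.

Let $\xi_i=1$ if $i$ cooperates and $\xi_i=0$ otherwise. The cooperation level is $x=\langle\xi\rangle$. In a group with $m$ cooperators, member $i$ earns $rcm/n-c\xi_i$. As in [1], the institution gives group $g$ a budget $nu_g\ge0$. Under reward the budget is shared equally among the group's cooperators. Under punishment it is imposed in equal fines on the group's defectors. It has no effect if there are no such recipients. The payoff $\Pi_i$ is the $\mu$-weighted average of what $i$ obtains in its groups.

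### 2.2. Imitation dynamics and population structure

Individual $i$ adopts the strategy of $j$ at rate
$$\frac{2W_{ij}}{\beta}\,\frac1{1+e^{-\beta(\Pi_j-\Pi_i)}},\tag{1}$$
where $\beta>0$ is the selection strength. The factor $2/\beta$ gives the time unit of the replicator equation. Put $A=(W-I)/\beta$ and $Q_t=e^{tA}$.

With equal payoffs, (1) is the voter model. We use its duality [14, Ch. V]: its state at time $t$ is distributed as the initial state read at the endpoints of coalescing random walks with generator $A$, started from all sites and run for time $t$. Sites whose walks have merged by time $1$ form a *block*. Let $\nu_\rho$ denote expectation when each block independently cooperates with probability $\rho$. Let $\gamma_{ij}$ be the probability that $i$ and $j$ lie in different blocks.

The *exposure* of $i$ is $e_i=\sum_jW_{ij}|\xi_i-\xi_j|$. Let $h_g$ be the mean exposure of the recipients in $g$, and let $h_g=0$ if there are none. Taking the recipients to be cooperators, define
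$$\gamma_i=\sum_jW_{ij}\gamma_{ij},\qquad\sigma_i(\rho)=\nu_\rho([h^2]_i).$$
We consider sequences of populations with $N\to\infty$ and $\beta\to0$ that satisfy two hypotheses.

**(H1)** For every $t>0$, $\ \Gamma(t):=\beta^{-1}\sum_i\pi_iQ_t(i,i)\to0$.

**(H2)** There are a constant $\gamma>0$ and a function $\sigma_R$ such that, for all $t>0$ and $\rho\in[0,1]$,
$$\|Q_t\gamma_\bullet-\gamma\|\to0,\qquad\|Q_t\sigma_\bullet(\rho)-\sigma_R(\rho)\|\to0 .$$

Hypothesis (H1) and the positivity of $\gamma$ express transience. The rest of (H2) says that large regions are statistically alike, although degrees may vary between individuals. Exchanging the strategies gives the corresponding function $\sigma_P(\rho)=\sigma_R(1-\rho)$ for punishment. Set
$$\theta=\gamma\theta_0,\qquad f(\rho)=\theta\rho(1-\rho),\qquad\lambda_R(\rho)=\frac{2n^2f(\rho)}{\sigma_R(\rho)},\qquad\lambda_P(\rho)=\lambda_R(1-\rho).\tag{2}$$
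We call $\lambda_R$ and $\lambda_P$ the *prices*.

Two classes of examples will be used.

A *sparse transient family* is connected and has bounded degrees, $\mu$ uniform on its support, $N\beta\to\infty$, and
$$e^{t(W-I)}(i,j)\le C\big((1+t)^{-3/2}+1/N\big)\quad\text{for all }i,j,t.\tag{3}$$
The standard bound (3) holds for bounded-degree expanders ($\inf\mathfrak g>0$). It also holds for tori of dimension $d\ge3$ on which each group is a site with its nearest neighbours.

A *large lattice* has $V=(\mathbb Z/L\mathbb Z)^d$ and translation-invariant $\mu$. The first coordinate of a $W$-step is bounded by some $\ell$ and has standard deviation of order $\ell$, and $L\sqrt\beta/\ell\to\infty$. A *cube lattice* is a large lattice on which a group is a uniform $n$-subset of a uniformly placed cube of side $\ell$. Its degree is $k=(2\ell-1)^d-1$.

**Proposition 1.** *A sparse transient family satisfies (H1). If it is vertex-transitive, or if $\mathfrak g/\beta\to\infty$, it satisfies (H2) along a subsequence. Whenever it satisfies (H2), its prices are not constant.*

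The proof is in Appendix D.

### 2.3. Optimal control problems

Initially, individuals cooperate independently with probability $x_0$. The target is $x_1=1-\delta$, where $0<x_0<x_1<1$. A *strategy* is any nonnegative predictable process $(u_g(t))$, so it may use the whole history of the population. A sequence of strategies is *successful* if, for some $\tau$ independent of $N$, the probability that $x(t)\ge x_1$ at some time $t\le\tau$ tends to one. Its cost is
$$J=\mathbb E\int_0^\tau\sum_g\mu_g\frac{(nu_g(t))^2}{2}\,dt.\tag{4}$$
Let $J_R^*(x_0,x_1)$ and $J_P^*(x_0,x_1)$ be the infima of $\limsup_NJ$ over successful rewarding and punishing sequences, with $\tau$ free. All our lower bounds also hold for $\liminf_NJ$. The costs of *complete conversion* are
$$J_R^*=\sup_{x_0<x_1}J_R^*(x_0,x_1),\qquad J_P^*=\sup_{x_0<x_1}J_P^*(x_0,x_1).$$

## 3. Results

### 3.1. Optimal control by positive incentive

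The reward problem has an exact solution, proved in Appendices A and B.

**Theorem 1.** *Assume (H1) and (H2), and let $k\le\infty$ bound the degrees. Then $\lambda_R$ is a nondecreasing rational function on $[0,1)$, with*
$$2n\theta_0\le\lambda_R(\rho)\le4n^3\theta_0\min\Big\{k,\frac1{1-\rho}\Big\},\tag{5}$$
*and*
$$J_R^*(x_0,x_1)=\int_{x_0}^{x_1}\lambda_R(\rho)\,d\rho.\tag{6}$$
*Let $\bar x$ solve $\dot{\bar x}=f(\bar x)$ with $\bar x(0)=x_0$. Under the protocol*
$$u_g(t)=\lambda_R(\bar x(t))\,h_g/n^2,\tag{7}$$
*we have $x(t)\to\bar x(t)$ in probability, and the cost up to time $\tau$ tends to $\int_{x_0}^{\bar x(\tau)}\lambda_R$.*

So the institution should apply the same rule everywhere and pay each group in proportion to the exposure of its cooperators. Nothing is gained by first building cooperative strongholds.

In a well-mixed population with $N\beta\to\infty$, we have $\gamma=1$ and
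$$\sigma_R(\rho)=\sigma^0(\rho):=(1-\rho)^2\big(1-(1-\rho)^n\big).\tag{8}$$
In the limit, (7) then assigns $u_g=2\theta_0x/(1-(1-x)^n)$ to every group containing a cooperator. This is the protocol of [1], except that groups without recipients receive no budget.

### 3.2. Optimal control by negative incentive

The mirror image of (7) has the cost $J_P^{\rm u}(x_0,x_1)=\int_{x_0}^{x_1}\lambda_P$. Whether it is optimal depends on how fast the network mixes. The next two theorems are proved in Appendix C.

**Theorem 2.** *Assume (H1) and (H2).*

*(a) We have $\lambda_P(1)(x_1-x_0)\le J_P^*(x_0,x_1)\le J_P^{\rm u}(x_0,x_1)$.*

*(b) If $\mathfrak g\ge C_0\beta$ for large $N$, then $J_P^*(x_0,x_1)=J_P^{\rm u}(x_0,x_1)$. Here $C_0$ depends only on $n$, $\theta_0$ and an upper bound for $\lambda_P(x_0)$.*

*(c) Suppose that $\lambda_P$ is not constant. Suppose also that $-A$ has eigenfunctions $\psi^0$ with $\|\psi^0\|=1$ and $\liminf\langle|\psi^0|\rangle>0$, whose eigenvalues tend to some $\kappa\in(0,\theta/2)$. Then there is $\Delta>0$ such that*
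$$J_P^*(x_0,x_1)\le J_P^{\rm u}(x_0,x_1)-\Delta\qquad\text{whenever }x_0\le\Delta,\ x_1\ge1-\Delta .$$

On a lattice we can give a quantitative bound. The institution establishes cooperation in widely separated strips and then pushes their boundaries outwards.

**Theorem 3.** *On a large lattice satisfying (H1) and (H2), for every $\alpha\in(0,1]$,*
$$J_P^*\le\int_0^1\lambda_P(\rho)\,(1-\alpha+2\alpha\rho)^2\,d\rho.\tag{9}$$
*In particular $J_P^*\le8n^3\theta_0$, whatever the degree.*

The parameter $\alpha$ sets the steepness of the fronts. The weight in (9) moves spending towards high cooperation levels, where punishment is cheap.

### 3.3. Comparison of the two incentives

The following two theorems are proved in Appendix D.

**Theorem 4.** *Assume (H1) and (H2), and that all degrees are at most a fixed $k$. Then*
$$2n\theta_0\le J_P^*\le J_R^*\le4n^3\theta_0(1+\ln k).\tag{10}$$

*(a) There is $C_1=C_1(n,k,\theta_0)$ such that $J_P^*=J_R^*$ if $\mathfrak g\ge C_1\beta$ for large $N$. This applies to expanders.*

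*(b) For a sparse transient family, $J_P^*<J_R^*$ if the family is a large lattice, or if it is vertex-transitive and $\mathfrak g/\beta\to\kappa\in(0,\theta/2)$.*

By (10), the ratio $J_R^*/J_P^*$ is at most $2n^2(1+\ln k)$. Cube lattices attain this order in $k$.

**Theorem 5.** *(a) For fixed $d\ge3$ and $\ell$, cube lattices satisfy (H1) and, along a subsequence, (H2). As $k\to\infty$, the resulting costs satisfy*
$$J_R^*=2n^2\theta_0\ln k+O(1),\qquad J_P^*\le4n^2\theta_0+o(1).$$

*(b) Planar cube lattices with $\ell^2/\ln(1/\beta)\to\infty$ satisfy (H1) and (H2), and*
$$J_R^*(x_0,1-\delta)\ge2n^2\theta_0\Big(\ln\frac{1-x_0}{\delta}-1\Big),\qquad J_P^*(x_0,1-\delta)\le4n^2\theta_0 .$$
*On these lattices, if $\delta\le1/25$, punishment is strictly cheaper than reward for every $x_0\in(0,1-\delta)$.*

Part (b) shows that the rule "reward is cheaper when $x_0<\delta$" can fail once incentives may vary in space.

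## 4. Discussion

A budget shared among recipients is most effective where recipients are rare. This is the basis of the "first carrot, then stick" policy of [3]. In a structured population it has a further consequence. Punishment is most effective inside cooperative regions, and those regions export cooperation through imitation. Reward is most effective inside defecting regions, which import it. Of the two instruments, only punishment can therefore profit from regional differences. It does so only if the network mixes slowly enough for the differences to persist.

Two of our techniques have precedents in other settings. Controlled fronts have been studied for invasive species [15]. Completing the square around the time-reversed dynamics, and improving on a uniform profile with a travelling one, are familiar from macroscopic fluctuation theory [16].

Several questions remain open. On slowly mixing networks we bound the minimal cost of punishment but do not determine it, and we do not claim that planar fronts are optimal. The spectral threshold in Theorem 4 is located only up to a constant factor. The analysis uses quadratic cost, Fermi imitation, weak selection, and deadlines that are arbitrary but fixed as $N\to\infty$. It does not cover recurrent structures such as the nearest-neighbour square lattice.

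## Appendix A: Cost bounds for the stochastic process

We treat both incentives together and write $\sigma,\lambda$ for the relevant functions. Constants $C$ do not depend on $N$. Products and functions of vectors are taken sitewise.

### A.1. Preliminaries

Let $\mathcal E(\psi)=\frac12\sum_{ij}\pi_iW_{ij}(\psi_i-\psi_j)^2=-\beta\langle\psi A\psi\rangle$. By reversibility,
$$\langle q(\psi)A\psi\rangle\le0\quad\text{for every nondecreasing function }q.\tag{A1}$$
Write $\psi_g$ for the mean of $\psi$ over $g$, and $\operatorname{osc}_g\psi$ for its maximum minus its minimum there. Then
$$\sum_g\mu_g\psi_gz_g=\langle\psi[z]\rangle,\qquad\sum_g\mu_g(\operatorname{osc}_g\psi)^2\le n^2\mathcal E(\psi).\tag{A2}$$

The payoff without incentives is $\Pi^0=-\theta_0\xi+\frac{rc(n-1)}nW\xi$. Put $G=\Pi^0\,(\xi-W\xi)$. Each of the three fields $F=\xi,\ G,\ [h^2]$ has the form
$$F_i(\xi)=\mathbb E\,\varphi(\xi_{Z_1},\dots,\xi_{Z_m}),\qquad m\le3n.\tag{A3}$$
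Here $\varphi$ is fixed, and each random site $Z_l$ has law $W^q(i,\cdot)$ for some $q\le2$. For $G$, sample $i$ and two independent neighbours. For $[h^2]$, sample $i$, the other members of a random group of $i$ in random order, and two independent neighbours of each member. It follows that $\nu_\rho(F_i)$ is a polynomial in $\rho$ of degree at most $3n$ with bounded coefficients.

Since $h_g\ge\frac1n\sum_{i\in g}\xi_ie_i$ under reward, Jensen's inequality gives $\sigma(\rho)\ge\gamma^2\rho^2(1-\rho)^2$. In particular $\sigma>0$ on $(0,1)$.

By a diagonal argument, choose $\varepsilon\to0$ so slowly that $\beta/\varepsilon\to0$ and that (H1) and (H2) hold at $t=\varepsilon$. Put
$$K=Q_\varepsilon,\qquad y=K\xi,\qquad D(\psi)^2=\sum_{ij}\pi_iK_{ij}(\psi_i-\psi_j)^2 .$$
The field $y$ is the local cooperation level, and $\langle y\rangle=x$. Jensen's inequality and the spectral theorem give
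$$\|\psi-K\psi\|\le D(\psi)\le2\|\psi\|,\qquad D(\psi)^2\le\frac{2\varepsilon}\beta\mathcal E(\psi),\qquad\mathcal E(Q_t\psi)\le\frac\beta t\|\psi\|^2.\tag{A4}$$
The function $\Gamma$ is nonincreasing, and $\sum_{ij}\pi_iQ_t(i,j)^2=\beta\Gamma(2t)$. In particular $\mathbb E\|y(0)-x_0\|^2\le\beta\Gamma(2\varepsilon)\to0$.

Two independently moving walks $Y,Y'$ that meet stay together for a further time $\beta$ with probability at least $e^{-2}$. Therefore
$$\mathbb P(\text{they meet during }[t_1,t_2])\le\frac{e^2}\beta\int_{t_1}^{t_2+\beta}\mathbb P(Y_t=Y'_t)\,dt.\tag{A5}$$
If both starting points have marginal law $\pi$, the Cauchy–Schwarz inequality gives $\mathbb P(Y_t=Y_t')\le\beta\Gamma(2t)$. In that case
$$\mathbb P(\text{they meet during }[\varepsilon,1])\le C\,\Gamma(2\varepsilon)\to0.\tag{A6}$$

**Lemma A1.** *For $F=\xi,G,[h^2]$ we have $\|K\nu_\rho(F)-\bar F(\rho)\|\to0$, where $\bar F(\rho)=\rho,\,-f(\rho),\,\sigma(\rho)$ respectively.*

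*Proof.* Only $G$ needs an argument. With $\gamma_i'=\sum_{jl}W_{ij}W_{il}\gamma_{jl}$,
$$\nu_\rho(G_i)=\rho(1-\rho)\Big(-\theta_0\gamma_i+\tfrac{rc(n-1)}n(\gamma_i'-\gamma_i)\Big).$$
It therefore suffices to prove the following version of a lattice identity from [9]:
$$\|K(\gamma'_\bullet-\gamma_\bullet)\|\to0.\tag{A7}$$
Regard $\gamma_{ij}$ as a function of the running time. For $i\ne j$ the backward equation is
$$\beta\dot\gamma_{ij}=\sum_lW_{il}\gamma_{lj}+\sum_lW_{jl}\gamma_{il}-2\gamma_{ij}.$$
At time $1$ the left side is $O(\sqrt\beta)$, because $\gamma_{ij}(t)$ is the mean of a monotone $[0,1]$-valued function of a Poisson variable with mean $2t/\beta$.

Let $\psi=K\chi$ with $|\chi|\le1$. Multiply the equation by $\pi_iW_{ij}(\psi_i+\psi_j)/2$ and sum over $i,j$. By symmetry, the right side becomes $2\langle\psi(\gamma'_\bullet-\gamma_\bullet)\rangle+O(\mathcal E(\psi)^{1/2})$. By (A4), $\langle\chi K(\gamma'_\bullet-\gamma_\bullet)\rangle\to0$ uniformly in $\chi$. This gives (A7). ∎

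### A.2. Local equilibrium under arbitrary control

Consider any sequence of strategies with bounded cost on $[0,\tau]$. Since $|\Pi-\Pi^0|\le n[u]$,
$$\mathbb E\int_0^\tau\Big(\|\Pi\|^2+\sum_g\mu_gu_g^2\Big)dt\le C.\tag{A8}$$
Call a process $X$ *negligible* if $\mathbb E\int_0^\tau|X|\,dt\to0$.

**Lemma A2.** *The processes $D(y)$, $\|KG+f(y)\|$ and $\|K[h^2]-\sigma(y)\|$ are negligible.*

*Proof.* Put $s=\sqrt\varepsilon$. First let $\eta$ be the state of the voter model after time $s$, started from any state $\eta^0$. Let $z=Q_{s-\varepsilon}\eta^0$. By (A4), $\mathcal E(z)\to0$ and $D(z)\to0$. These and the following estimates are uniform in $\eta^0$.

*Mean.* Draw $i$ from $\pi$, draw the sites in (A3), and start independent walks $Y^l$ from them. Form coalescing walks by letting each merged cluster follow its member of least index. By (A6), with probability tending to one the partitions at times $\varepsilon$, $s$ and $1$ agree.

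Given the history up to time $\varepsilon$, the variables $\eta^0(Y^l_s)$ are independent, with means $z(Y^l_\varepsilon)$. The root mean square of $z(Y_\varepsilon^l)-z_i$ is at most $2\sqrt{2\mathcal E(z)}+D(z)\to0$. Hence
$$\sum_i\pi_i\,\big|\mathbb EF_i(\eta)-\nu_{z_i}(F_i)\big|\to0 .$$

*Variance.* By duality, $\operatorname{Cov}(F_j(\eta),F_{j'}(\eta))$ is at most $C$ times the probability that independent walks from the two samples meet by time $s$. Draw $i$ from $\pi$, and draw $j,j'$ independently from $K(i,\cdot)$. Since $K$ commutes with $W$, each pair of these walks is distributed like a pair in (A6) observed during $[\varepsilon,\varepsilon+s]$. Thus $\sum_i\pi_i\operatorname{Var}\big((KF(\eta))_i\big)\to0$.

Now write $\nu_\rho(F)=\sum_qc_q\rho^q$ with bounded fields $c_q$. We have $\|K(c_qz^q)-z^qKc_q\|\le CD(z)$. The two estimates above and Lemma A1 give $\mathbb E\|KF(\eta)-\bar F(z)\|\to0$. The case $F=\xi$ reads $\mathbb E\|K\eta-z\|\to0$. Consequently
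$$\mathbb E\big(D(K\eta)+\|KF(\eta)-\bar F(K\eta)\|\big)\to0.\tag{A9}$$

*Coupling.* For $t\ge s$, start a voter model $\eta$ at time $t-s$ from $\xi(t-s)$. Drive both processes with the same copying proposals, of rate $2W_{ij}/\beta$, and the same uniform marks. The voter model accepts a proposal with probability $1/2$. The two decisions differ at rate at most $W_{ij}|\Pi_i-\Pi_j|/2$.

Voter copying preserves the expectation of $\langle|\xi-\eta|\rangle$, since $\pi$ is stationary. A differing decision at $i$ adds at most $\pi_i$. By (A8),
$$\mathbb E\langle|\xi(t)-\eta(t)|\rangle\le\mathbb E\int_{t-s}^t\langle|\Pi|\rangle\,dt'\le C\sqrt s .$$
By (A3), $\langle|F(\xi)-F(\eta)|\rangle\le C\langle|\xi-\eta|\rangle$. All the fields are bounded, so (A9) transfers to $\xi(t)$, uniformly for $t\in[s,\tau]$. ∎

Call a $C^1$ functional $\Phi(t,y)$ on $[0,\tau]\times[0,1]^V$ *regular* if its gradient $\psi$ in $y$, taken in $L^2(\pi)$, is bounded sitewise and Lipschitz in $\|\cdot\|$, uniformly in $t$ and $N$.

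**Lemma A3.** *For regular $\Phi$, the drift of $\Phi(t,y(t))$ equals, up to a negligible process,*
$$\partial_t\Phi+\langle\psi\,(Ay-f(y))\rangle+\sum_g\mu_gu_gh_g\,(K\psi)_g.\tag{A10}$$

*Proof.* A flip at $j$ has rate at most $2/\beta$ and changes $y$ by $\pm K_{\bullet j}$. The second-order terms therefore total at most $C\Gamma(2\varepsilon)$. With $\chi=K\psi$, the first-order term is
$$\langle\psi Ay\rangle+\sum_{ij}\pi_iW_{ij}\chi_i(\xi_j-\xi_i)\,\beta^{-1}\tanh\frac{\beta(\Pi_j-\Pi_i)}2 .$$
Since $|\tanh z-z|\le z^2$, linearizing introduces an error $O(\beta\|\Pi\|^2)$. After symmetrization the sum becomes
$$\sum_{ij}\pi_iW_{ij}\frac{\chi_i+\chi_j}2(\xi_i-\xi_j)\Pi_i=\langle\chi\,\Pi\,(\xi-W\xi)\rangle+O\big(\|\Pi\|\,\mathcal E(\chi)^{1/2}\big).$$
The part $\Pi^0$ of the payoff contributes $\langle\psi KG\rangle$.

The field $\xi-W\xi$ equals $e$ at cooperators and $-e$ at defectors. So the incentive contributes the sum over $g$ of $\mu_gu_g$ times the mean of $\chi_ie_i$ over the recipients in $g$. This mean differs from $h_g\chi_g$ by at most $\operatorname{osc}_g\chi$. As $\mathcal E(\chi)\le C\beta/\varepsilon$, the claim follows from (A2), (A8) and Lemma A2. ∎

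### A.3. Lower and upper bounds

Define the Hamiltonian
$$H(\rho,p)=\frac{p^2\sigma(\rho)}{2n^2}-pf(\rho).$$
By (2), $H(\rho,p)\le0$ for $0\le p\le\lambda(\rho)$.

**Proposition A4.** *Let $\Phi(y)$ be regular. Suppose that $\langle\psi Ay\rangle+\langle H(y,\psi)\rangle\le0$ on $[0,1]^V$, and that $\Phi(y)-\Phi(x_0)\ge B$ whenever $\langle y\rangle\ge x_1$. Then every successful sequence has $\liminf J\ge B$.*

*Proof.* Passing to a subsequence, we may assume that the costs are bounded. By Young's inequality, Jensen's inequality and (A2),
$$\sum_g\mu_gu_gh_g(K\psi)_g\le\sum_g\mu_g\frac{(nu_g)^2}2+\frac1{2n^2}\big\langle\psi^2K[h^2]\big\rangle .$$
By Lemmas A2 and A3, the drift of $\Phi$ is at most the running cost plus a negligible process. Integrate until the target is reached, or until $\tau$ if it is not. The result follows because $\Phi$ has bounded oscillation and $\mathbb E\|y(0)-x_0\|\to0$. ∎

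A *plan* is a sequence of deterministic fields $\rho(t),w(t)$ on a fixed interval $[0,\tau]$, with $\rho$ of class $C^1$ and $w$ continuous, such that:

- uniformly in $N$ and $t$, the values of $\rho$ lie in a compact subset of $(0,1)$, $\ 0\le w\le C$, and $\mathcal E(\rho)+\mathcal E(w)\le C\beta$;
- $\dot\rho\le A\rho-f(\rho)+w+o(1)$, uniformly in site and time;
- $\rho(0)\le x_0$ and $\liminf\langle\rho(\tau)\rangle>x_1$.

**Proposition A5.** *For every plan,*
$$J^*(x_0,x_1)\le\limsup_N\int_0^\tau\Big\langle\frac{\lambda(\rho)\,w^2}{4f(\rho)}\Big\rangle dt.\tag{A11}$$

*Proof.* Fix $\zeta>0$. Let $\omega$ be the continuous function equal to $1$ on $(-\infty,0]$, equal to $0$ on $[\zeta,\infty)$, and linear in between. Use the bounded feedback
$$v=\frac{w}{\sigma(\rho)}\,\omega(y-\rho),\qquad u_g=v_gh_g .$$
Let $q=(\rho-y)^+$ and $\Phi=\frac12\|q\|^2$, so that $\psi=-q$. The fields $q$, $vq$ and $v^2$ are bounded Lipschitz functions of $(\rho,w,y)$. By (A4) and Lemma A2, their $D$-seminorms are negligible. Using also (A2), we have up to negligible processes
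$$\sum_g\mu_gv_gh_g^2(Kq)_g=\langle vq[h^2]\rangle=\langle vq\,K[h^2]\rangle=\langle vq\,\sigma(y)\rangle .$$
By Lemma A3, up to a negligible process, the drift of $\Phi$ is at most
$$\langle qA(\rho-y)\rangle+\langle q\,(f(y)-f(\rho))\rangle+\langle q\,(w-v\sigma(y))\rangle .$$
The first term is nonpositive by (A1). The other two are at most $C\|q\|^2$, because $v=w/\sigma(\rho)$ wherever $q>0$. Gronwall's inequality gives $\sup_t\mathbb E\|q\|^2\to0$, so the strategies are successful.

The running cost is at most $\frac{n^2}2\langle v^2[h^2]\rangle$, which differs negligibly from $\frac{n^2}2\langle v^2\sigma(y)\rangle$. Wherever $v>0$ we have $|y-\rho|\le\zeta+q$. Since $n^2/(2\sigma)=\lambda/(4f)$, the limiting cost exceeds the right side of (A11) by at most $C\zeta$. Let $\zeta\to0$. ∎

## Appendix B: Proof for institutional reward

### B.1. Monotonicity of the price

Put $S(\rho)=\sigma_R(\rho)/(\rho(1-\rho))$. This is a polynomial, and $\lambda_R=2n^2\theta/S$. We show that $S$ is nonincreasing. It suffices to prove the corresponding statement for one group $g$ and one partition into blocks. Let
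$$n_B=|g\cap B|,\qquad W_{BB'}=\sum_{i\in g\cap B}\ \sum_{j\in B'}W_{ij}.$$
Label each block independently C with probability $p$, D with probability $q$, and leave it blank otherwise. Let $X$ be the sum of $W_{BB'}$ over C-blocks $B$ and D-blocks $B'$. Let $M$ be the sum of $n_B$ over C-blocks. Put $h=X/M$, with $0/0=0$, and $T(p,q)=\mathbb Eh^2$. When $p+q=1$, the variable $h$ is $h_g$.

Fix a labelling, and keep each D-label independently with probability $z$. The new value $h'$ satisfies $0\le h'\le h$ and $\mathbb Eh'=zh$, so $\mathbb Eh'^2\le zh^2$. Hence $T(p,zq)\le zT(p,q)$.

Keep instead each C-label with probability $z$. Then $\mathbb EX'=zX$ and $\mathbb EM'^2\le zM^2$. By the Cauchy–Schwarz inequality,
$$z^2X^2=(\mathbb E\,h'M')^2\le zM^2\,\mathbb Eh'^2 .$$
Hence $T(zp,q)\ge zT(p,q)$. For $0<\rho<\rho'<1$, the two inequalities give
$$\frac\rho{\rho'}\,T(\rho',1-\rho')\le T(\rho,1-\rho')\le\frac{1-\rho'}{1-\rho}\,T(\rho,1-\rho).$$
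Averaging over groups and partitions and passing to the limit proves the claim.

### B.2. Size of the price

Draw $i$ from $\pi$, and draw $j,j'$ independently from $W(i,\cdot)$. Let $p_2$ be the probability that $j$ and $j'$ share a block not containing $i$. Let $p_3$ be the probability that $i,j,j'$ lie in three different blocks. Take the limits of both along a subsequence. We have
$$n^{-2}\sum_{i\in g}\xi_ie_i^2\le h_g^2\le\sum_{i\in g}\xi_ie_i^2,$$
and therefore
$$\frac1n\big(p_2+p_3(1-\rho)\big)\le S(\rho)\le n\big(p_2+p_3(1-\rho)\big).\tag{B1}$$

Clearly $p_2+p_3\le\gamma$. With probability $2(\gamma-p_2-p_3)$, exactly one of $j,j'$ lies in the block of $i$. In that case $j$ and $j'$ lie in different blocks, an event of probability $\gamma$ by (A7). Thus $p_2+p_3\ge\gamma/2$.

The neighbours of $i$ occupy at most $k$ blocks, so the Cauchy–Schwarz inequality gives $p_2\ge(p_2+p_3)/k$. These bounds and (B1) prove (5).

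We also record that
$$S(0)-S(1)\ge p_3/n.\tag{B2}$$
For a fixed group and partition, the contribution to $S(0)$ is $\sum_B\big(\sum_{B'\ne B}W_{BB'}/n_B\big)^2$, where $B$ runs over the blocks meeting $g$. If $B'$ is the only defecting block, then $h_g\le\max_{B\ne B'}W_{BB'}/n_B$. So the contribution to $S(1)$ is at most $\sum_{B\neq B'}(W_{BB'}/n_B)^2$. The remaining cross terms have average at least $p_3/n$.

### B.3. Minimal cost

Let $\phi'=\min\{\lambda_R,\lambda_R(x_1)\}$ and $\Phi(y)=\langle\phi(y)\rangle$. The function $\phi'$ is Lipschitz and nondecreasing. Hence $\langle\phi'(y)Ay\rangle\le0$ by (A1). Also $H(y,\phi'(y))\le0$. By Jensen's inequality, $\Phi(y)\ge\phi(x_1)$ whenever $\langle y\rangle\ge x_1$. Proposition A4 gives the lower bound in (6).

For the upper bound, take the plan $\rho=\bar x$, $w=2f(\bar x)$. Its cost in (A11) is $\int_{x_0}^{\bar x(\tau)}\lambda_R$, and we may let $\bar x(\tau)$ decrease to $x_1$.

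This plan satisfies its differential inequality and initial condition with equality. The proof of Proposition A5 therefore also works with $\omega\equiv1$ and $q=\bar x-y$. The feedback is then (7), and $\mathbb E\|y-\bar x\|^2\to0$. This proves the remaining assertions of Theorem 1. ∎

## Appendix C: Proofs for institutional punishment

In this appendix $\lambda=\lambda_P$. By Theorem 1 it is nonincreasing, and $\lambda(\rho)\le4n^3\theta_0/\rho$.

### C.1. Theorem 2(a) and (b)

The uniform plan of B.3 gives the upper bound in (a). Proposition A4 with $\Phi=\lambda(1)\langle y\rangle$ gives the lower bound.

For (b), let $\phi'=\min\{\lambda,\lambda(x_0)\}$ and $\bar y=\langle y\rangle$. Take
$$\Phi(y)=\phi(\bar y)+\tfrac12\|y-\bar y\|^2,\qquad\psi=\phi'(\bar y)+y-\bar y .$$
Expand $H$ about $(\bar y,\phi'(\bar y))$, where it is nonpositive. The linear terms have mean zero, so $\langle H(y,\psi)\rangle\le C_0\|y-\bar y\|^2$. The constant has the stated dependence because $\sigma$ is a polynomial of degree at most $3n$ bounded by $1$ on $[0,1]$.

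On the other hand, $\langle\psi Ay\rangle\le-(\mathfrak g/\beta)\|y-\bar y\|^2$. Proposition A4 now applies with $B=J_P^{\rm u}(x_0,x_1)$. ∎

### C.2. Theorem 2(c)

*A cost identity.* If $w=\dot\rho-A\rho+f(\rho)$, completing the square gives
$$\frac{\lambda w^2}{4f}=\lambda\dot\rho+\frac\lambda{4f}(\dot\rho-A\rho-f)^2-\lambda\,A\rho,\tag{C1}$$
where $\lambda$ and $f$ are evaluated at $\rho$. The time integral of the first term depends only on the endpoints.

*A bounded approximate eigenfunction.* The resolvent $\mathcal R=(I-A)^{-1}$ is a stochastic matrix with spectrum in $(0,1]$. Put
$$z_0=\frac1{1+\kappa},\qquad q_m(z)=\Big(\frac z{z_0}\Big)^2\big(1-(z-z_0)^2\big)^m .$$
Let $\psi$ be $q_m(\mathcal R)\operatorname{sign}\psi^0$, normalized so that $\|\psi\|=1$. Pairing with $\psi^0$ shows that, for large $N$, the normalizing norm is bounded below by a positive constant independent of $m$.

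The operator $A+\kappa$ has symbol $(z-z_0)/(zz_0)$. Hence $\|(A+\kappa)\psi\|\le Cm^{-1/2}$. For fixed $m$, the fields $\psi$, $A\psi$ and $A^2\psi$ are bounded sitewise, because each is a polynomial in $\mathcal R$ applied to a bounded function. In particular $\mathcal E(\psi)+\mathcal E(A\psi)=O(\beta)$.

*The perturbed plan.* Shift time so that $\bar x(t)=1/(1+e^{-\theta t})$. For a smooth compactly supported function $a$, let
$$\rho=\bar x+\alpha f(\bar x)\,a(t)\,\psi,\qquad w=\dot\rho-A\rho+f(\rho).$$
For small $\alpha$ this is a plan on any interval that contains the support of $a$, begins at $\bar x=x_0$, and ends at $\bar x>x_1$. We have
$$\dot\rho-A\rho-f(\rho)=\alpha f(\bar x)(\dot a\psi-aA\psi)+O(\alpha^2).$$
Using (C1) and $\langle A\psi\rangle=0$, the cost of this plan minus that of the uniform plan is
$$\alpha^2\big(\mathcal Q(a)+O(m^{-1/2})\big)+O_m(\alpha^3),$$
where
$$\mathcal Q(a)=\int\Big(\tfrac14\lambda f\,(\dot a+\kappa a)^2+\kappa\lambda'f^2a^2\Big)dt$$
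and the coefficients are evaluated at $\bar x(t)$. This difference does not depend on the endpoints. It thus suffices to find $a$ with $\mathcal Q(a)<0$, and then to take $m$ large and $\alpha$ small.

Suppose first that $\lambda$ is bounded. Take $a=e^{-\kappa t}\chi_M$, where $\chi_M$ equals $1$ on $[-M,M]$, vanishes outside $[-M-1,M+1]$, and satisfies $|\dot\chi_M|\le2$. Since $f(\bar x(t))\le\theta e^{-\theta|t|}$, the first term of $\mathcal Q$ is $O(e^{-(\theta-2\kappa)M})$. The second is at most a fixed negative number, because $\lambda$ is a nonconstant, nonincreasing rational function. Hence $\mathcal Q(a)<0$ for large $M$.

If $\lambda$ is unbounded, it has a simple pole at $0$, say $\lambda\sim b/\rho$ with $b>0$. As a fixed $a$ is translated towards $-\infty$,
$$\mathcal Q(a)\to b\theta\int\Big(\tfrac14\dot a^2-\kappa\big(\theta-\tfrac\kappa4\big)a^2\Big)dt .$$
This is negative when $a$ is a sufficiently wide bump. ∎

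### C.3. Theorem 3

Fix $x_0$, $x_1$ and a large $M$. Let $\Psi$ be smooth and $2M$-periodic, with $\Psi(z)=\ln\cosh z$ for $|z|\le M-1$. Choose it so that $\Psi'$ and $\Psi''$ are bounded independently of $M$.

Let $\varsigma^2$ be the variance of the first coordinate of a step. Since $L\sqrt\beta/\ell\to\infty$, we can choose $b\in(2M/L)\mathbb Z$ with $b^2\varsigma^2/\beta\to4\alpha\theta$. Then $b\ell=O(\sqrt\beta)$. Define
$$\rho_i(t)=\frac1{1+\exp\big(z_0-\theta t-\Psi(b\,i_1)\big)} .$$
Choose the constant $z_0$ so that the initial profile, as a function of a real coordinate, has maximum $x_0$. Choose $\tau$ so that the minimum of the final profile exceeds $x_1$.

We have $\dot\rho=f(\rho)$. The step distribution is symmetric, so Taylor's formula gives, uniformly,
$$A\rho=2\alpha f(\rho)\big((1-2\rho)\Psi'^2+\Psi''\big)+o(1).$$
We therefore obtain a plan by setting
$$w=2f(\rho)\,\Lambda^+,\qquad\Lambda=1-\alpha(1-2\rho)\Psi'^2-\alpha\Psi'' .$$
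The bounds on $\mathcal E$ hold because $\rho$ and $w$ change by $O(\sqrt\beta)$ in one step. In (A11), a site contributes $\int\lambda(\rho)(\Lambda^+)^2d\rho$, taken over the levels that it traverses.

Where $\Psi$ is a translate of $\ln\cosh$, we have $\Psi'^2+\Psi''=1$. There
$$0\le\Lambda=1-\alpha+2\alpha\rho\Psi'^2\le1-\alpha+2\alpha\rho,$$
so these sites contribute at most the right side of (9).

The remaining sites form a fraction $1/M+o(1)$ of the population. At these sites $\Psi$ is within a constant of its maximum, so $\rho(0)$ is bounded below independently of $M$. Each of them contributes at most a constant $C(x_0)$. Letting $M\to\infty$ proves (9). Finally, taking $\alpha=1$ and using $\lambda\le4n^3\theta_0/\rho$ gives $J_P^*\le8n^3\theta_0$. ∎

## Appendix D: Proofs for the comparison

### D.1. Proposition 1

The bound (3) gives $\Gamma(t)\le C\big(\beta^{1/2}t^{-3/2}+1/(N\beta)\big)$, which proves (H1). We next show that $p_3$ is bounded below.

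By (3) and (A5), two walks from any sites meet during $[M\beta,1]$ with probability at most $C(M^{-1/2}+1/(N\beta))$. This is below $1/10$ for a large fixed $M$ and large $N$. If the walks start at a sufficiently large fixed distance $M'$ or more, they also meet before time $M\beta$ with probability below $1/10$. So three walks at mutual distances at least $M'$ stay apart until time $1$ with probability at least $2/5$.

The sampled sites $i,j,j'$ are distinct with probability bounded below. They lie in a connected set of bounded size that also contains a geodesic of length $2M'$. Simple exclusion on a connected graph is irreducible. Hence a bounded number of jumps can take the three walks to mutual distances at least $M'$ without a meeting. The nonzero entries of $W$ are bounded below, so this sequence of jumps has probability bounded below.

Thus $\liminf\langle\gamma_\bullet\rangle\ge\liminf p_3>0$. If the family is vertex-transitive, the fields in (H2) are constant. If $\mathfrak g/\beta\to\infty$, then $Q_t$ replaces them asymptotically by their means. In both cases (H2) follows along a subsequence by compactness. By (B2), the prices are not constant. ∎

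### D.2. Theorem 4

By Theorems 1 and 2(a),
$$\lambda_R(0)\le J_P^*\le\int_0^1\lambda_P=\int_0^1\lambda_R=J_R^* .$$
Together with (5), this gives (10). Part (a) follows from Theorem 2(b), since $\lambda_P\le4n^3\theta_0k$.

For (b), the price is bounded and, by Proposition 1, not constant. On a large lattice, the right side of (9) equals $J_R^*$ at $\alpha=0$. Its derivative there is $-2\int_0^1\lambda_P(\rho)(1-2\rho)\,d\rho$, which is negative because $\lambda_P$ is decreasing.

In the vertex-transitive case, let $\psi$ be a standard Gaussian vector in the eigenspace of $\mathfrak g$, and let $m$ be the dimension of that space. By transitivity every coordinate has variance $m$. Hence $\mathbb E\langle|\psi|\rangle>\frac12\sqrt m\ge\frac12\mathbb E\|\psi\|$. So some eigenfunction satisfies $\langle|\psi|\rangle>\frac12\|\psi\|$, and Theorem 2(c) applies. ∎

### D.3. Theorem 5

Let $U$ be the kernel whose step is the difference of two independent uniform points of the cube. Then $W=(\ell^dU-I)/(\ell^d-1)$, and $W\le2U$ entrywise. Each coordinate of a $U$-step has Fourier transform
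$$\frac{\sin^2(\pi\ell z)}{\ell^2\sin^2(\pi z)}\le\frac1{1+c_0\ell^2z^2}\qquad(|z|\le1/2),$$
with an absolute constant $c_0>0$. Fourier inversion gives $U^m(i,j)\le\big(1/L+C/(\ell\sqrt m)\big)^d$ for $m\ge1$. Put $E(t)=\ell^{-d}(1+t)^{-d/2}+1/N$. Averaging over a Poisson number of steps yields
$$e^{t(W-I)}(i,i)\le e^{-t}+CE(t),\qquad\big(We^{t(W-I)}\big)(i,j)\le CE(t).$$
A large lattice with $d\ge2$ has $N\beta\to\infty$. Hence (H1) holds in both parts of the theorem.

Any two of the $3n$ sites sampled in (A3) for $[h^2]$ differ by one, two or three independent $W$-steps. By (A5), the probability of any coalescence among them is at most
$$\epsilon_N=C\int_0^{2/\beta}E(t)\,dt .$$
Without coalescence the sampled strategies are independent, and the mean of $\varphi$ is $\sigma^0(\rho)$ from (8). For every partition this mean is $O(1-\rho)$, because $\varphi$ vanishes when all sampled sites cooperate. Consequently
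$$1-\gamma_i\le\epsilon_N,\qquad|\sigma_i(\rho)-\sigma^0(\rho)|\le C\epsilon_N(1-\rho).\tag{D1}$$

*(a)* For every fixed $\ell$, the argument of D.1 gives (H2) along a subsequence. That argument uses only transitivity, connectedness, bounded degrees, (3), and a lower bound on the nonzero $W_{ij}$.

Here $\limsup\epsilon_N\le C/k$. With $z=1-\rho$, (D1) gives
$$\lambda_R=\frac{2n^2\theta_0\,(1+O(1/k))\,(1-z)}{z(1-z^n)+O(1/k)} .$$
For a large constant $C'$ and $C'/k\le z\le1/2$, this equals $2n^2\theta_0/z+O\big(1+1/(kz^2)\big)$. Its integral over that range is $2n^2\theta_0\ln k+O(1)$. By (5), the other values of $z$ contribute $O(1)$.

For punishment, take $\alpha=1$ in (9). By (5), (D1) and dominated convergence, as $k\to\infty$,
$$4\int_0^1\rho^2\lambda_P\,d\rho\ \to\ 8n^2\theta_0\int_0^1\frac{\rho(1-\rho)}{1-\rho^n}\,d\rho\ \le\ 4n^2\theta_0.\tag{D2}$$

*(b)* Here $\epsilon_N\to0$, so (H2) holds with $\gamma=1$ and $\sigma_R=\sigma^0$. The bound for punishment follows from (9) and the last inequality in (D2). The bound for reward follows from (6) and $\lambda_R\ge2n^2\theta_0\rho/(1-\rho)$.

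If $x_0\le\delta\le1/25$, reward costs at least $2n^2\theta_0(\ln24-1)>4n^2\theta_0$. If $x_0>\delta$, then, since $\lambda_R$ is strictly increasing,
$$J_P^*(x_0,1-\delta)\le\int_\delta^{1-x_0}\lambda_R<\int_{x_0}^{1-\delta}\lambda_R=J_R^*(x_0,1-\delta).\qquad∎$$
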